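# A Short Proof of Efficiency under Label Shift in Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that outcomes are observed only in a source population, and that the target population differs from it by label shift. The main theorem of Lee, Ma and Zhao states that their estimator of a general target parameter is semiparametrically efficient when the outcome density ratio is estimated consistently, at any rate. We give a short, self-contained proof in which the integral equation defining the estimator is integrated against test functions and never inverted. One test function removes the estimated density ratio. Polynomial test functions show that the solution converges weakly, which is enough. The statement needs a repair: read literally it is false, because the equation can have unstable solutions and the prediction model can overfit. We give counterexamples, and prove the full conclusion once these two possibilities are excluded. The original proof uses a bounded inverse that does not exist for a continuous outcome.

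**Keywords:** balancing, efficient influence function, integral equation, label shift, semiparametric statistics.

## 1. Introduction

Outcomes are often recorded in one population and needed in another. One hospital may hold both symptoms and confirmed diagnoses, while a second holds symptoms alone and wants to know its disease prevalence. The analyst then has labeled data
$$(Y_i,X_i),\quad i=1,\dots,n,\quad\text{from a source population }\mathcal P,$$
and independent unlabeled data
$$X_i,\quad i=n+1,\dots,N,\quad\text{from a target population }\mathcal Q.$$
Under *label shift*, the populations share the law of $X$ given $Y$. They differ only through the outcome density ratio $\rho=q_Y/p_Y$.

Lipton, Wang and Smola (2018) and Tian, Zhang and Zhao (2023) estimated $\rho$ for discrete outcomes, and Kim et al. (2024) did so for continuous ones. Lee, Ma and Zhao (2025a) derived the efficient influence function for a general parameter of $\mathcal Q$ and built an estimator around a working model for $\rho$. Lee, Ma and Zhao (2025b), henceforth LMZ, replaced the working model by an estimate $\tilde\rho$. Their main result, Theorem 4, says that uniform consistency of $\tilde\rho$ yields efficiency. Liu, Wang and Han (2026) obtained the same variance with a sieve estimator, assuming that the singular values of a growing cross-moment matrix stay away from zero. Their result does not cover the estimator of LMZ, for which we know of no other proof.

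This paper gives a simpler proof of the efficiency theorem. It rests on three observations.

1. The integral equation makes the prediction residuals almost orthogonal, in the labeled sample, to every smooth function of $Y$. Since $\tilde\rho-\rho$ is such a function, it drops out of the weights.
2. Up to a negligible error, the predictions are the inner product of a data-dependent vector with a fixed function of $X$.
3. The same orthogonality forces this vector to converge weakly, and that makes its estimation error negligible.

The first observation adapts the balancing argument of Hirshberg and Wager (2021), the closest precedent for our method. We also borrow their use of an interpolation inequality and their penalized imbalance criterion. Bennett et al. (2022) showed in a general setting that a range condition permits root-$n$ inference in ill-posed problems. Equation (2) below is a condition of that kind.

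We do not prove the theorem word for word, because that statement is false. We prove its conclusion for every stable solution of the defining equations, under a standard condition against overfitting. Remark 1 lists the differences in hypotheses. Our numbering and comments refer to the August 2025 arXiv version of LMZ, which we have not compared with the 2026 journal version.

Section 2 recalls the estimator and gives the counterexamples. Section 3 defines stable solutions, and Section 4 states the theory. Section 5 treats discrete outcomes, and Section 6 concludes. The remaining proofs are in the Supplementary Material, where Sections S.1–S.4 contain the whole proof of the main theorem.

## 2. Review: The Efficient Influence Function and the Estimator

The parameter $\theta_0\in\Theta\subset\mathbb R^d$ solves $\mathrm E_q\{U_\theta(Y,X)\}=0$ for a known $\mathbb R^d$-valued function $U_\theta$. Write $\dot U_\theta=\partial U_\theta/\partial\theta^{\mathrm T}$ and $A=(\mathrm E_q\dot U_{\theta_0})^{-1}$. Label shift gives $\mathrm E_qf=\mathrm E_p(\rho f)$ for integrable $f(Y,X)$. Let $\mathbb P_n$ and $\mathbb Q_n$ denote averages over the labeled and unlabeled samples.

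Put $\pi=n/N$ and $c_n=\pi/(1-\pi)$. Since $\pi$ enters the limiting variance, we assume $c_n\to c\in[0,\infty)$. Define
$$w(x)=\frac1{\mathrm E_p(\rho^2+c\rho\mid x)},\qquad b(x)=w(x)\,\mathrm E_p(U_{\theta_0}\rho^2+a\rho\mid x),\tag{1}$$
where $a(y)$ is determined by
$$\mathrm E\{U_{\theta_0}(Y,X)-b(X)\mid Y\}=0.\tag{2}$$
Let $R$ indicate the labeled sample. The efficient influence function of Lee, Ma and Zhao (2025a) is, up to their sign convention,
$$\phi_{\rm eff}=-A\Big\{\frac R\pi\rho\,(U_{\theta_0}-b)+\frac{1-R}{1-\pi}\,b\Big\}.$$
The efficiency bound is the limit of $\mathrm{var}(\sqrt\pi\,\phi_{\rm eff})$, namely
$$\Sigma=A\big[\mathrm E_p\{\rho^2(U_{\theta_0}-b)(U_{\theta_0}-b)^{\mathrm T}\}+c\,\mathrm E_q(bb^{\mathrm T})\big]A^{\mathrm T}.$$

### 2.1. The Estimation Procedure

The inputs are $\tilde\rho$, a prediction model $\hat{\mathrm E}_p(\cdot\mid x)$, and a kernel $K_l(y)=K(y/l)/l$. Let $\hat w(x)=1/\hat{\mathrm E}_p(\tilde\rho^2+c_n\tilde\rho\mid x)$. For $\theta\in\Theta$ and a function $\alpha(y)$, put
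$$\begin{aligned}
\hat b_{\theta,\alpha}(x)&=\hat w(x)\,\hat{\mathrm E}_p(U_\theta\tilde\rho^2+\alpha\tilde\rho\mid x),\\
\hat r_{\theta,\alpha}(y)&=\frac1n\sum_{i=1}^nK_l(y-Y_i)\{U_\theta(y,X_i)-\hat b_{\theta,\alpha}(X_i)\},\\
\hat\Psi(\theta,\alpha)&=\mathbb Q_n\hat b_{\theta,\alpha}+\mathbb P_n\{\tilde\rho\,(U_\theta-\hat b_{\theta,\alpha})\}.
\end{aligned}$$
LMZ obtain $(\hat\theta,\hat a)$ from an integral equation and an estimating equation:
$$\hat r_{\hat\theta,\hat a}(y)=0\ \text{ for all }y,\qquad \hat\Psi(\hat\theta,\hat a)=0.\tag{3}$$
Besides regularity conditions, their Theorem 4 assumes $\|\tilde\rho-\rho\|_\infty=o_p(1)$ and
$$\sup_x|\hat{\mathrm E}_p(g\mid x)-\mathrm E_p(g\mid x)|=o_p(n^{-1/4})\quad\text{for each bounded }g(y).\tag{4}$$
It concludes that $\sqrt n(\hat\theta-\theta_0)\to N(0,\Sigma)$ in distribution.

### 2.2. The Limitation of the Existing Argument

The proof in LMZ imports an expansion from the supplement of Lee, Ma and Zhao (2025a). The parallel expansion in Section S.5 of LMZ uses second-order Gateaux derivatives, a perturbation of an inverse operator, and a U-statistic projection. A second perturbation of the inverse then replaces $\tilde\rho$ by $\rho$.

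This requires a bounded inverse for the operator $\mathcal I(g)(y)=\int g(t)u(t,y)\,dt$ associated with (2). Their Condition (B2) makes $u$ bounded with bounded derivatives. On $[0,1]$, integration by parts therefore gives $\|\mathcal I(g_j)\|_\infty=O(1/j)$ for $g_j(t)=\cos(jt)$. Hence no bounded inverse exists in either $L^2$ or $L^\infty$.

The statement itself also needs repair.

**Example 1.** Let $N=2n$. On $[0,1]^2$ take
$$p_Y(y)=1,\qquad \rho(y)=\tfrac23(1+y),\qquad f_{X\mid Y}(x,y)=e^{xy}/z(y),$$
where $z(y)$ normalizes the density. Let $s(x)=\mathrm E_q(Y\mid x)$, $U_\theta=s(x)-\theta$, $\Theta=[0,1]$ and $\tilde\rho=\rho$. Then $a(y)=y-\theta_0$ and $b=s-\theta_0$. All these functions are smooth, and $p_{Y\mid X}(y,x)\propto e^{xy}/z(y)$ is complete. So the regularity conditions of LMZ hold with any kernel and bandwidth they allow.

The integral equation holds whenever $\hat b(X_i)=s(X_i)-\theta$ for all $i\le n$, and then $\hat\Psi=\mathbb Q_n\hat b$. Put $t_n=n^{-1/3}$. Each prediction model below satisfies (4).

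(a) *The solution must be controlled.* Let $\hat{\mathrm E}_p=\mathrm E_p$. The functions $y\mapsto e^{X_iy}$, $i\le N$, are almost surely linearly independent. A smooth $\alpha$ can therefore give $\hat b_{\theta,\alpha}(X_1),\dots,\hat b_{\theta,\alpha}(X_N)$ any values. Choose $s(X_i)-\theta$ for $i\le n$ and $0$ for $i>n$. Then every $\theta\in\Theta$ solves (3).

(b) *Overfitting must be excluded.* Let $\hat{\mathrm E}_p(\cdot\mid x)=\mathrm E_p(\cdot\mid x)$ at $X_1,\dots,X_n$. Elsewhere, use the formula for $p_{Y\mid X}$ with $x+t_n$ in place of $x$. Then $\hat a(y)=y-\theta$ solves the integral equation, and at the unlabeled points
$$\hat b(x)=s(x)-\theta+\hat w(x)\hat{\mathrm E}_p(\rho\mid x)\{s(x+t_n)-s(x)\}.$$
Here $\hat w\,\hat{\mathrm E}_p(\rho\mid x)\ge3/7$, and $s'$ is a conditional variance that is bounded away from zero. Thus $\hat\theta\ge\mathbb Q_ns+\kappa t_n$ for a constant $\kappa>0$, and $\sqrt n(\hat\theta-\theta_0)\to\infty$ in probability.

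(c) *A supremum bound on the solution is not enough under (4).* Take the nonrandom model $\hat{\mathrm E}_p(g\mid x)=(1-t_n)\mathrm E_p(g\mid x)+t_ng(x)$. Let $\hat a(y)=y-\theta$, except that $\hat a(X_i)=s(X_i)-\theta+1(i>n)$. Then
$$\hat b(X_i)=s(X_i)-\theta+t_n\rho(X_i)\hat w(X_i)1(i>n),$$
and $\sqrt n(\hat\theta-\theta_0)$ diverges as in (b).

## 3. Proposed Formulation

### 3.1. Stable Solutions

Examples 1(a) and 1(c) show that $\hat a$ must be bounded in a norm that matches the accuracy of $\hat{\mathrm E}_p$. Take the support of $Y$ to be $[0,1]$. Let $H$ be either $L^2[0,1]$ or the Sobolev space $H^1[0,1]$, in which $\|g\|_H^2=\|g\|_2^2+\|g'\|_2^2$. The first choice asks less of $\hat a$, and the second asks less of $\hat{\mathrm E}_p$. One proof covers both.

Since an equation of the first kind need not have an exact solution, we also allow a small residual. Fix a compact interval $I$ with $[0,1]$ in its interior, write $\|g\|_{\rm Lip}=\|g\|_\infty+\|g'\|_\infty$, and set
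$$\|r\|_*=\sup_{\|g\|_{\rm Lip}\le1}\Big|\int_Ig(y)r(y)\,dy\Big|,\qquad J(\theta,\alpha)=\|\alpha\|_H+\sqrt n\,\|\hat r_{\theta,\alpha}\|_*.$$
We call $(\hat\theta,\hat a)$ a *stable solution* if $\hat\Psi(\hat\theta,\hat a)=0$ with probability tending to one and $J(\hat\theta,\hat a)=O_p(1)$.

Every exact solution of (3) with $\|\hat a\|_H=O_p(1)$ is stable. The argument of LMZ treats $\hat a$ as an exact solution that converges in norm. For $H=L^2$, stability asks for less than that.

### 3.2. Selecting a Stable Solution

The following rule regularizes (3) and needs no tuning parameter beyond $l$.

> **Algorithm 1.**
>
> **Input:** the two samples, $\tilde\rho$ and $\hat{\mathrm E}_p$.
>
> **Do:** among the pairs $(\theta,\alpha)\in\Theta\times H^d$ with $\hat\Psi(\theta,\alpha)=0$, choose one for which $J$ is within $1$ of its infimum.
>
> **Output:** the chosen pair $(\hat\theta,\hat a)$.

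## 4. Asymptotic Theory

### 4.1. Asymptotic Properties of the Solutions in Section 3.1

Define
$$\mathbb D_nf=\sqrt n\{\mathbb Q_nf-\mathbb P_n(\rho f)\},\qquad Z_n=\sqrt n\big[\mathbb P_n\{\rho(U_{\theta_0}-b)\}+\mathbb Q_nb\big],$$
$$F(x)=w(x)\,p_{Y\mid X}(\cdot,x)\in L^2[0,1],\qquad \varepsilon_n=\sup_x\sup_{\|g\|_H\le1}|\hat{\mathrm E}_p(g\mid x)-\mathrm E_p(g\mid x)|.$$
Thus $\langle g,F(x)\rangle=w(x)\mathrm E_p(g\mid x)$. We use the following conditions.

**(C1)** $p_Y>0$ almost everywhere on $[0,1]$, and $\sup_x\|p_{Y\mid X}(\cdot,x)\|_2<\infty$. The family $p_{Y\mid X}$ is complete: $\mathrm E_p(g\mid X)=0$ almost surely implies $g(Y)=0$ almost surely.

**(C2)** $\tilde\rho$ is bounded away from zero and has two bounded derivatives, with bounds free of $n$. Also $\|\tilde\rho-\rho\|_\infty=o_p(1)$. It may depend on the data in any way.

**(C3)** $K$ is bounded and supported on $[-1,1]$, $\int K(t)\,dt=1$, $\int tK(t)\,dt=0$, and $nl^4\to0$.

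**(C4)** $\Theta$ is compact, $\theta_0$ is interior and is the only root of $\mathrm E_qU_\theta$, and $A$ exists. For $y\in I$, the functions $U$, $\partial_yU$, $\partial_y^2U$ and $\dot U$ are bounded, and $U$ and $\dot U$ are continuous in $(y,\theta)$ uniformly in $x$. The function $a$ in (2) is bounded.

**(C5)** $\hat{\mathrm E}_p(\cdot\mid x)$ is linear, $|\hat{\mathrm E}_p(g\mid x)|\le C\|g\|_\infty$, and $\varepsilon_n=o_p(1)$.

**(C6)** One of the following holds.

- (i) $\hat{\mathrm E}_p$ is independent of the $N$ observations.
- (ii) With probability tending to one, the coordinates of the functions $x\mapsto\hat{\mathrm E}_p(U_{\theta_0}f+g\mid x)$, for $\|f\|_H,\|g\|_H\le1$, lie in a fixed uniformly bounded class that is Donsker under $\mathcal P$ and $\mathcal Q$.

**Remark 1.** These hypotheses compare with those of LMZ as follows.

- *Made explicit.* Conditions (C1)–(C4) come from their (A1′), (A2′), (A4), (A5) and (B1)–(B3). We read their bounds as uniform, the support of $Y$ as an interval, and the kernel order as at least two. We spell out the usual identification and smoothness conditions in $\theta$.
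- *Added.* Stability and (C6) are new. Neither can be omitted, by Examples 1(a) and 1(b).
- *Matched to $H$.* The first two parts of (C5) hold for any fitted conditional distribution. For $H=H^1$, the third then follows from (4), because the unit ball of $H^1$ is totally bounded in the supremum norm. For $H=L^2$, it is the requirement in Theorem 3 of LMZ, read uniformly and without its rate.
- *Removed.* Theorem 1 uses no rate for $\hat{\mathrm E}_p$, no lower bound on $l$, no upper bound on $N/n$, and no smoothness of $u$, $p_Y$, $q_Y$ or $K$.

The three lemmas below correspond to the three observations in Section 1. They are proved in Sections S.1–S.3.

**Lemma 1.** *Assume (C1)–(C5), and let $(\hat\theta,\hat a)$ be stable. Then $\mathbb P_n\{g(Y)(U_{\hat\theta}-\hat b_{\hat\theta,\hat a})\}$ is $O_p(n^{-1/2})$ for each polynomial $g$, and is $o_p(n^{-1/2})$ for $g=\tilde\rho-\rho$.*

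**Lemma 2.** *Assume (C1)–(C5). Let $\alpha$ be any random function with $\|\alpha\|_H=O_p(1)$, and put $\gamma=\alpha\tilde\rho-a\rho$. Then*
$$\hat b_{\theta_0,\alpha}=b+\langle\gamma,F\rangle+e,\qquad\|e\|_\infty=o_p(1).$$
*If (C6) also holds, then $\mathbb D_ne=o_p(1)$.*

**Lemma 3.** *Assume (C1) and (C2). Let $\gamma$ be any random function with $\|\gamma\|_2=O_p(1)$. If $\mathbb P_n\{g(Y)\langle\gamma,F(X)\rangle\}=o_p(1)$ for each polynomial $g$, then $\mathbb D_n\langle\gamma,F\rangle=o_p(1)$.*

Together they give the efficiency theorem, which is proved in Section S.4.

**Theorem 1.** *Under (C1)–(C6), every stable solution satisfies*
$$\sqrt n(\hat\theta-\theta_0)=-AZ_n+o_p(1)\to N(0,\Sigma)$$
*in distribution. Hence $\hat\theta$ has influence function $\phi_{\rm eff}$ and attains the semiparametric efficiency bound.*

As in LMZ, the estimating function is general, and $\tilde\rho$ may be computed from the same data and converge arbitrarily slowly. Under (C6)(i), the proof uses no probability beyond second-moment bounds and the classical central limit theorem.

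Condition (C6) serves only to give $\mathbb D_ne=o_p(1)$. Equation (S.7) shows that, under the other hypotheses, this property is necessary and sufficient for the expansion in Theorem 1.

### 4.2. Asymptotic Properties of the Estimator in Section 3.2

LMZ take the existence of a solution for granted. The next result supplies it, and is the only place where the rate $n^{-1/4}$ is used. Its proof is in Section S.5 and is not needed for Theorem 1.

**Theorem 2.** *Assume (C1)–(C6), $\varepsilon_n=O_p(n^{-1/4})$, and one of the following.*

- *(i) With $(\tilde\rho,c_n)$ in place of $(\rho,c)$ in (1), equation (2) has a solution $\tilde a$ with $\|\tilde a\|_H=O_p(1)$.*
- *(ii) $\|a\|_H<\infty$ and $\|\tilde\rho-\rho\|_\infty+|c_n-c|=O_p(n^{-1/4})$.*

*Then the output of Algorithm 1 exists with probability tending to one and is stable. It is therefore efficient.*

Assumption (i) is not in the statement of Theorem 4 of LMZ. Their proof, however, presupposes that $\tilde a$ exists and asserts that it converges uniformly to $a$, which implies (i) for $H=L^2$. We do not claim that stable solutions exist for continuous $Y$ when both (i) and (ii) fail.

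## 5. Discussion on Discrete $Y$

Let $Y$ take the values $1,\dots,k$, each with positive probability, and let $H=\mathbb R^k$. The integral equation of LMZ becomes the linear system
$$\mathbb P_n\{1(Y=j)(U_\theta-\hat b_{\theta,\alpha})\}=0,\qquad j=1,\dots,k.\tag{5}$$
Here stability is automatic, so the result applies to their estimator with no selection rule.

**Corollary 1.** *Assume (C1), (C2) and (C4)–(C6), omitting all smoothness in $y$. With probability tending to one, (5) has a unique solution $\hat a_\theta$ for every $\theta$. Any root $\hat\theta$ of $\hat\Psi(\theta,\hat a_\theta)=0$ satisfies the conclusion of Theorem 1.*

In particular, an externally trained classifier needs only uniformly consistent class probabilities, with no rate. The proof is in Section S.6.

## 6. Conclusion

The integral equation of LMZ is a balancing condition. Testing it against $\tilde\rho-\rho$ removes the density ratio error, and testing it against polynomials identifies the weak limit of its solution. These two steps replace the operator perturbations and the U-statistic analysis, and they remain valid when the equation is ill-posed. Consistency of $\tilde\rho$ is a hypothesis here, as it is in Theorem 4 of LMZ. We make no claim about their Theorems 1–3 on estimating $\rho$, whose proofs also use the bounded inverse.

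## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Kim, H., Zhang, X., Zhao, J. and Tian, Q. (2024). ReTaSA: A nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410.

Lee, S., Ma, Y. and Zhao, J. (2025a). Doubly flexible estimation under label shift. *J. Amer. Statist. Assoc.* 120, 278–290.

Lee, S., Ma, Y. and Zhao, J. (2025b). Efficient inference under label shift in unsupervised domain adaptation. arXiv:2508.17780. Journal version: *J. Mach. Learn. Res.* 27(193), 1–50, 2026.

Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *Proc. 35th ICML*.

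Liu, Z., Wang, Q. and Han, Y. (2026). Domain adaptation under label shift with unobserved target responses: a sieve density ratio weighting approach. arXiv:2612.24489.

Tian, Q., Zhang, X. and Zhao, J. (2023). ELSA: Efficient label shift adaptation through the lens of semiparametric models. *Proc. 40th ICML*, 34120–34142.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

---

# Supplementary Material

The lemmas are proved one coordinate of $U$ at a time, and $C$ denotes a generic constant. We use two elementary facts throughout.

First, let $\mathbb G_n=\sqrt n(\mathbb P_n-\mathrm E_p)$, and let $W$ be a nonrandom function with values in a separable Hilbert space. Independent centered summands are orthogonal, and $\mathrm E_qW=\mathrm E_p(\rho W)$. Hence
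$$\mathrm E\|\mathbb G_nW\|^2\le\mathrm E_p\|W\|^2,\qquad \mathrm E\|\mathbb D_nW\|^2\le C\,\mathrm E_p\|W\|^2,\tag{S.1}$$
where $W$ depends on $x$ alone in the second bound.

Second, let $\delta=\tilde\rho-\rho$. By (C2) and the Arzelà–Ascoli theorem, $\rho$ is bounded away from zero and has a Lipschitz derivative. So $\delta'$ is $C$-Lipschitz, and Taylor's formula gives $\|\delta'\|_\infty\le2\|\delta\|_\infty/t+Ct$ for $0<t\le1/2$. Therefore
$$\|\delta\|_{\rm Lip}=o_p(1).\tag{S.2}$$

For either choice of $H$, we have $\|g\|_2\le\|g\|_H$ and $\|fg\|_H\le C\|f\|_{\rm Lip}\|g\|_H$. By (C1), $|\mathrm E_p(g\mid x)|\le C\|g\|_2$. Condition (C5) then gives $\|\hat w-w\|_\infty=o_p(1)$, and $\sup_\theta\|\hat b_{\theta,\alpha}\|_\infty=O_p(1)$ whenever $\|\alpha\|_H=O_p(1)$.

## S.1. Proof of Lemma 1

Let $g$ be Lipschitz on $I$, and put $g_l(y)=\int K(t)g(y+lt)\,dt$. A change of variable gives
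$$\int_Ig\,\hat r_{\theta,\alpha}=\mathbb P_n\int K(t)\,g(Y+lt)\{U_\theta(Y+lt,X)-\hat b_{\theta,\alpha}(X)\}\,dt.$$
By (C4),
$$g(Y+lt)\{U_\theta(Y+lt,X)-U_\theta(Y,X)\}=lt\,g(Y)\,\partial_yU_\theta(Y,X)+O(l^2\|g\|_{\rm Lip}).$$
The term linear in $t$ integrates to zero. So, uniformly in $(\theta,\alpha)$,
$$\int_Ig\,\hat r_{\theta,\alpha}=\mathbb P_n\{g_l\,(U_\theta-\hat b_{\theta,\alpha})\}+O(l^2\|g\|_{\rm Lip}).\tag{S.3}$$

If $g'$ is $C$-Lipschitz, then $g_l-g=O(l^2)$. If also $\|g\|_{\rm Lip}=O_p(1)$, then (S.3) and stability yield
$$|\mathbb P_n\{g\,(U_{\hat\theta}-\hat b_{\hat\theta,\hat a})\}|\le\|g\|_{\rm Lip}\,O_p(n^{-1/2})+O_p(l^2).$$
Since $l^2=o(n^{-1/2})$, the claim for polynomials follows. For the other claim, extend $\delta$ to $I$ by its tangent lines at $0$ and $1$, take $g=\delta$, and use (S.2). ∎

## S.2. Proof of Lemma 2

Let $\tau=\rho^2+c\rho$. We may work on the event that $\varepsilon_n$ is below a small constant, where $\hat{\mathrm E}_p(\tau\mid x)$ is bounded away from zero. The Riesz representation theorem defines $G_n(x)\in H$ and $V_n(x)\in H\times H$ through
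$$\langle g,G_n(x)\rangle=\frac{\hat{\mathrm E}_p(g\mid x)}{\hat{\mathrm E}_p(\tau\mid x)},\qquad\langle(f,g),V_n(x)\rangle=\frac{\hat{\mathrm E}_p(U_{\theta_0}f+g\mid x)}{\hat{\mathrm E}_p(\tau\mid x)}.$$
Define $V$ like $V_n$, with $\mathrm E_p$ in place of $\hat{\mathrm E}_p$. All three functions are bounded in norm by a constant $M$, and $\sup_x\|V_n-V\|\le C\varepsilon_n$.

None of these functions involves $\tilde\rho$ or $\alpha$. Those enter through
$$\xi=(\tilde\rho^2,\alpha\tilde\rho),\qquad\bar\xi=(\rho^2,\alpha\tilde\rho),\qquad\eta=\tau-\tilde\rho^2-c_n\tilde\rho.$$
We have $\|\xi\|=O_p(1)$, and (S.2) gives $\|\xi-\bar\xi\|+\|\eta\|=o_p(1)$. By construction,
$$\hat b_{\theta_0,\alpha}=\frac{\langle\xi,V_n\rangle}{1-\langle\eta,G_n\rangle},\qquad b+\langle\gamma,F\rangle=\langle\bar\xi,V\rangle.$$
With probability tending to one, $\|\eta\|\le1/(2M)$. The geometric series then gives
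$$e=\langle\xi,V_n-V\rangle+\langle\xi-\bar\xi,V\rangle+\sum_{j\ge1}\langle\xi,V_n\rangle\langle\eta,G_n\rangle^j.$$
Hence $\|e\|_\infty=o_p(1)$.

Assume (C6)(i). The $j$th term of the series is the inner product $\langle\xi\otimes\eta^{\otimes j},V_n\otimes G_n^{\otimes j}\rangle$ in a Hilbert tensor product. By linearity of $\mathbb D_n$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}|\mathbb D_ne|\le{}&\|\xi\|\,\|\mathbb D_n(V_n-V)\|+\|\xi-\bar\xi\|\,\|\mathbb D_nV\|\\&+2M\|\xi\|\,\|\eta\|\sum_{j\ge1}(2M)^{-j}\|\mathbb D_n(V_n\otimes G_n^{\otimes j})\|.\end{aligned}\tag{S.4}$$
Apply (S.1) conditionally on $\hat{\mathrm E}_p$. It gives $\|\mathbb D_n(V_n-V)\|=O_p(\varepsilon_n)$ and $\|\mathbb D_nV\|=O_p(1)$. It also bounds the conditional mean of the series by $C\sum_j(2M)^{-j}M^{j+1}<\infty$. Thus every term in (S.4) is $o_p(1)$.

Under (C6)(ii) we use two standard facts.

- Uniform closures, constant multiples, sums and products of uniformly bounded Donsker classes are Donsker. So are reciprocals of such classes that are bounded away from zero (van der Vaart and Wellner, 1996, Section 2.10).
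- If random functions lie in a Donsker class and tend to zero uniformly in probability, then the empirical process evaluated at them is $o_p(1)$ (van der Vaart, 1998, Lemma 19.24).

By (C5), the uniform closure of the class in (C6)(ii) contains the corresponding functions formed with $\mathrm E_p$. By the first fact, $e$ and $\rho e$ therefore lie in fixed Donsker classes with probability arbitrarily close to one. The second fact applies to both terms of $\mathbb D_ne=\sqrt n(\mathbb Q_n-\mathrm E_q)e-\mathbb G_n(\rho e)$, since $c_n$ is bounded. ∎

## S.3. Proof of Lemma 3

Define the bounded operator $Sg=\mathrm E_p\{g(Y)F(X)\}$ on $L^2[0,1]$. It satisfies
$$\langle f,Sg\rangle=\mathrm E_p\{w(X)\,\mathrm E_p(f\mid X)\,\mathrm E_p(g\mid X)\}.$$
If $f$ is orthogonal to $Sg$ for every polynomial $g$, then $\langle f,Sf\rangle=0$ by continuity, and completeness gives $f=0$. So these vectors $Sg$ are dense in $L^2$.

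By (S.1), $\|\mathbb P_n(gF)-Sg\|_2=o_p(1)$. The hypothesis therefore gives $\langle\gamma,Sg\rangle=o_p(1)$ for each polynomial $g$. Since $\|\gamma\|_2=O_p(1)$, density gives $\langle\gamma,f\rangle=o_p(1)$ for each $f\in L^2$.

Let $\Pi_m$ project onto the first $m$ vectors of an orthonormal basis. Then
$$|\mathbb D_n\langle\gamma,F\rangle|\le\|\Pi_m\gamma\|_2\,\|\mathbb D_nF\|_2+\|\gamma\|_2\,\|\mathbb D_n(F-\Pi_mF)\|_2.$$
For fixed $m$, the first term is $o_p(1)$. By (S.1), the last factor has mean square at most $C\,\mathrm E_p\|F-\Pi_mF\|_2^2$ for all $n$. This bound tends to zero as $m\to\infty$, by dominated convergence. ∎

## S.4. Proof of Theorem 1

*Dependence on $\theta$.* The difference $\hat\Psi(\theta,\alpha)-\hat\Psi(\theta,0)$ does not involve $\theta$. We claim that
$$\hat\Psi(\theta,0)\to\mathrm E_qU_\theta,\qquad\partial\hat\Psi(\theta,0)/\partial\theta^{\mathrm T}\to\mathrm E_q\dot U_\theta,\tag{S.5}$$
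uniformly in $\theta$, in probability.

Let $T_\theta$ be $U_\theta$ or $\dot U_\theta$. The left side is $\mathbb Q_n\hat d_\theta+\mathbb P_n\{\tilde\rho(T_\theta-\hat d_\theta)\}$, where $\hat d_\theta=\hat w\,\hat{\mathrm E}_p(T_\theta\tilde\rho^2\mid x)$. The functions $T_\theta(\cdot,x)\rho^2$ are bounded and equicontinuous, so finitely many polynomials approximate all of them to any given uniform accuracy. By (C2) and (C5), $\hat d_\theta$ therefore converges to $d_\theta=w\,\mathrm E_p(T_\theta\rho^2\mid x)$ uniformly in $(x,\theta)$. The law of large numbers on a finite net of $\Theta$ now gives the uniform limit
$$\mathrm E_qd_\theta+\mathrm E_p\{\rho(T_\theta-d_\theta)\}=\mathrm E_qT_\theta.$$
This proves (S.5). It also shows that $\theta\mapsto U_\theta-\hat b_{\theta,\alpha}$ is Lipschitz near $\theta_0$ in the supremum norm, with an $O_p(1)$ constant free of $\alpha$.

*Consistency.* For every $\alpha$, adding and subtracting terms gives
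$$\sqrt n\,\hat\Psi(\theta_0,\alpha)=Z_n+\mathbb D_n(\hat b_{\theta_0,\alpha}-b)+\sqrt n\,\mathbb P_n\{\delta\,(U_{\theta_0}-\hat b_{\theta_0,\alpha})\}.\tag{S.6}$$
By (2), $\mathrm E_p\{\rho(U_{\theta_0}-b)\}=0$ and $\mathrm E_qb=\mathrm E_qU_{\theta_0}=0$. The central limit theorem for the two independent samples gives $AZ_n\to N(0,\Sigma)$.

Take $\alpha=\hat a$, with $\gamma$ and $e$ as in Lemma 2. The middle term of (S.6) is $\langle\gamma,\mathbb D_nF\rangle+\mathbb D_ne=O_p(1)+o_p(\sqrt n)$, and the last term is $o_p(\sqrt n)$. So $\hat\Psi(\theta_0,\hat a)=o_p(1)$. By (S.5),
$$\mathrm E_qU_\theta\big|_{\theta=\hat\theta}=\hat\Psi(\hat\theta,\hat a)-\hat\Psi(\theta_0,\hat a)+o_p(1)=o_p(1).$$
Since $\mathrm E_qU_\theta$ is continuous and has a unique root in the compact set $\Theta$, we get $\hat\theta\to\theta_0$ in probability.

*The two remainders.* Lemma 1 and the Lipschitz property give
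$$\mathbb P_n\{\delta\,(U_{\theta_0}-\hat b_{\theta_0,\hat a})\}=o_p(n^{-1/2}+|\hat\theta-\theta_0|).$$
They also give $\mathbb P_n\{g\,(U_{\theta_0}-\hat b_{\theta_0,\hat a})\}=o_p(1)$ for each polynomial $g$. By (2), $\mathbb P_n\{g\,(U_{\theta_0}-b)\}=o_p(1)$ as well. Subtracting and using $\|e\|_\infty=o_p(1)$, we obtain $\mathbb P_n\{g\langle\gamma,F\rangle\}=o_p(1)$. Lemma 3 now yields $\mathbb D_n\langle\gamma,F\rangle=o_p(1)$.

*The expansion.* Expand $\hat\Psi(\hat\theta,\hat a)=0$ around $\theta_0$, holding $\hat a$ fixed. By (S.5), (S.6) and the two remainder bounds,
$$0=Z_n+\mathbb D_ne+\{A^{-1}+o_p(1)\}\sqrt n(\hat\theta-\theta_0)+o_p(1).\tag{S.7}$$
Under (C6), Lemma 2 gives $\mathbb D_ne=o_p(1)$. Hence $\sqrt n(\hat\theta-\theta_0)=-AZ_n+o_p(1)$. ∎

## S.5. Proof of Theorem 2

It suffices to exhibit one pair with $\hat\Psi=0$ and $J=O_p(1)$. Below, $\mathrm E_p$ integrates over a new observation with the data held fixed.

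In case (i), let $(a^\circ,b^\circ)$ consist of $\tilde a$ and the corresponding function in (1). In case (ii), let $(a^\circ,b^\circ)=(a,b)$. In both cases $\mathrm E(U_{\theta_0}-b^\circ\mid Y)=0$, and $v=b^\circ-\hat b_{\theta_0,a^\circ}$ satisfies $\|v\|_\infty=O_p(n^{-1/4})$.

We correct $a^\circ$ by a standard Tikhonov step (Engl, Hanke and Neubauer, 1996, Chapter 5). For each coordinate, let $h\in H$ minimize the coercive quadratic
$$\mathrm E_p\big[\{v-\hat w\,\hat{\mathrm E}_p(h\mid X)\}^2/\hat w\big]+n^{-1/2}\|h\|_H^2,$$
and put $v_1=v-\hat w\,\hat{\mathrm E}_p(h\mid x)$. Comparison with $h=0$ gives $\|h\|_H=O_p(1)$ and $\mathrm E_pv_1^2=O_p(n^{-1/2})$. The first-order condition is
$$\mathrm E_p\{v_1\hat{\mathrm E}_p(g\mid X)\}=n^{-1/2}\langle h,g\rangle_H\quad\text{for all }g\in H.$$
Set $\alpha=a^\circ+h/\tilde\rho$. Then $\|\alpha\|_H=O_p(1)$ and $\hat b_{\theta_0,\alpha}=b^\circ-v_1$. Uniformly over $\|g\|_H\le1$,
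$$\begin{aligned}\mathrm E_p\{g\,(U_{\theta_0}-\hat b_{\theta_0,\alpha})\}&=\mathrm E_p\{v_1\mathrm E_p(g\mid X)\}\\&=n^{-1/2}\langle h,g\rangle_H+O(\varepsilon_n\mathrm E_p|v_1|)=O_p(n^{-1/2}).\end{aligned}$$

Next, $\mathbb G_n\{g\,(U_{\theta_0}-\hat b_{\theta_0,\alpha})\}=O_p(1)$ uniformly over $\|g\|_{\rm Lip}\le1$.

- Under (C6)(i), write $g(y)=\langle g,k_y\rangle_{H^1}$, where $\|k_y\|_{H^1}\le C$. Then (S.1) handles $gU_{\theta_0}=\langle g,k_YU_{\theta_0}\rangle$. In the notation of Section S.2,
$$g\,\hat b_{\theta_0,\alpha}=\sum_{j\ge0}\langle g\otimes\xi\otimes\eta^{\otimes j},\,k_Y\otimes V_n\otimes G_n^{\otimes j}\rangle,$$
and $\mathbb G_n$ of this series is bounded term by term as in (S.4).
- Under (C6)(ii), the Lipschitz ball is Donsker (van der Vaart, 1998, Example 19.9), and the product rule in Section S.2 applies.

Adding the population and empirical bounds gives
$$\sup_{\|g\|_{\rm Lip}\le1}|\mathbb P_n\{g\,(U_{\theta_0}-\hat b_{\theta_0,\alpha})\}|=O_p(n^{-1/2}).$$
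Since $\|g_l\|_{\rm Lip}\le C\|g\|_{\rm Lip}$, (S.3) gives $J(\theta_0,\alpha)=O_p(1)$. The same bound, with (S.6) and Lemma 2, gives $\hat\Psi(\theta_0,\alpha)=O_p(n^{-1/2})$.

By (S.5), with probability tending to one the map $\theta\mapsto\theta-A\hat\Psi(\theta,\alpha)$ is a $1/2$-contraction of a small closed ball about $\theta_0$ into itself. Its fixed point $\theta'$ satisfies $\hat\Psi(\theta',\alpha)=0$ and
$$|\theta'-\theta_0|\le2|A\hat\Psi(\theta_0,\alpha)|=O_p(n^{-1/2}).$$
The Lipschitz property in Section S.4 gives $\|\hat r_{\theta',\alpha}-\hat r_{\theta_0,\alpha}\|_*=O_p(n^{-1/2})$. Hence $J(\theta',\alpha)=O_p(1)$. ∎

## S.6. Proof of Corollary 1

Let $\hat p(j\mid x)$ be the fitted class probabilities. As a system in the vector $\alpha\tilde\rho$, (5) has matrix entries
$$\mathbb P_n\{1(Y=j)\,\hat w(X)\,\hat p(j'\mid X)\}\to\mathrm E_p\{w(X)\,p_{Y\mid X}(j,X)\,p_{Y\mid X}(j',X)\}.$$
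The limit is positive definite by completeness. The remaining terms of the system are $O_p(1)$ uniformly in $\theta$. So $\hat a_\theta$ exists and is unique with probability tending to one, and $\sup_\theta\|\hat a_\theta\|=O_p(1)$.

Multiplying (5) by $g(j)$ and summing over $j$ shows that the average in Lemma 1 is exactly zero for every $g$. Sections S.2–S.4 then apply with counting measure in place of Lebesgue measure and $\|\delta\|_\infty=o_p(1)$ in place of (S.2). ∎
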